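# THE SPATIAL DEPTH METRIC ON THE HYPERSPHERE AND ITS ISOMETRIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical spatial depth of Konen and Paindaveine (*Ann. Statist.* **51** (2023) 2221–2245) is computed after a stereographic projection of $\mathcal S^{d-1}$ from a pole, the antipode of the Fréchet median. We let the pole vary and study depth as a function of two points. For every probability measure $P$, this function is symmetric and Möbius invariant, and $\rho_P=\arccos(1-\text{depth})$ satisfies the triangle inequality. If $P$ is not concentrated on a circle, then $\rho_P$ is a metric. If $P$ is also nonatomic, then the map sending a pole to the corresponding spatial median is an involution. Our main result concerns two measures $P$ and $Q$ with bounded densities, for $d\ge3$. Any isometry from $\rho_P$ to $\rho_Q$, defined on an arbitrarily small cap contained in the support of $P$, extends to a Möbius transformation carrying the whole of $P$ to $Q$. The densities are only needed on the cap and on its image. For finitely supported measures not concentrated on a circle, we prove that bijective isometries are Möbius transformations too.

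*Key words and phrases.* Directional statistics, Möbius transformations, rigidity, spatial depth, spatial ranks.

## 1. Introduction

Spatial quantiles (Chaudhuri (1996)) come with a rank function and a depth that are available in closed form, and much is known about the information these carry. The rank function characterizes the distribution (Koltchinskii (1997)). The distribution can be recovered from it through a linear, possibly fractional, differential operator (Konen (2025)). The depth alone was recently shown to characterize the distribution as well (González-Sanz and Konen (2026)).

Konen and Paindaveine (2023) transferred these concepts to the unit sphere $\mathcal S^{d-1}$ of $\mathbb R^d$. For a reference point $m$, consider the stereographic projection from the *pole* $-m$,
$$\pi_m(x)=\frac{x-\langle m,x\rangle m}{1+\langle m,x\rangle}.$$
Write $s(z)=z/\|z\|$, with $s(0)=0$. If $X$ has distribution $P$, the rank and depth of $\mu\ne-m$ are
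$$R^m_P(\mu)=\mathrm E\big[s(\pi_m(\mu)-\pi_m(X))\,\mathbb I[X\neq-m]\big],\qquad D^m_P(\mu)=1-\|R^m_P(\mu)\|.\tag{1.1}$$
These authors take for $m$ the Fréchet median of $P$, but (1.1) makes sense for every $m$.

This raises a question that the Euclidean setting hides, because the pole is then fixed at infinity. *What kind of function of the point and the pole is spatial depth, and what does this function retain of $P$?*

We show that depth is an increasing function of a distance between the point and the pole. This distance depends on $P$ and is Möbius invariant. We then show that, under local assumptions on densities, a small piece of the resulting metric space determines $P$ up to a Möbius transformation. The characterization results above use one pole and require the values of the rank or depth at every specified location. Ours uses several poles, but it needs only a small cap and does not need to know where the points lie. Both of these features are impossible with a single pole; see Section 4.1.

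To our knowledge, this metric has not been considered before. Virta (2023) goes in the opposite direction and builds a spatial depth from a given metric. Möbius transformations are familiar in spherical statistics through the spherical Cauchy family (Kato and McCullagh (2020), Bolón and Paindaveine (2026)), which our metric characterizes. The link between Clifford algebras and isoclinic subspaces, which gives the triangle inequality, is classical (Wong (1961)). Other borrowed ideas are credited where they are used.

Section 2 introduces the metric. Section 3 describes what happens when the reference point changes. Section 4 states the rigidity results, and Section 5 gives two applications. Section 6 lists what remains open. The proofs are collected in the Appendix.

We write $\mathcal S=\mathcal S^{d-1}$ and $n=d-1$, and $\Phi\#P$ for the image of $P$ under $\Phi$. A *circle* is the intersection of $\mathcal S$ with a two-dimensional affine plane. We call $P$ *nondegenerate* if it is not concentrated on a circle, which requires $d\ge3$. Möbius transformations may reverse orientation. A *chart* is a Möbius transformation of $\mathcal S$ followed by a stereographic projection onto $\mathbb R^n\cup\{\infty\}$. Densities on $\mathcal S$ refer to the surface area measure. Finally, $\iota_a(x)=(x-a)/\|x-a\|^2$ is the inversion with center $a$.

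## 2. The depth metric

**2.1. The circle.** Let $d=2$ and let $P$ be nonatomic. The depth of $a$ when the pole is $b$ equals $2\min(P[A],1-P[A])$, where $A$ is either arc joining $a$ and $b$. This is symmetric in $(a,b)$, and it is a distance when $P$ has full support. However, the probability integral transform makes all these distances isometric. As abstract metric spaces, they retain nothing of $P$.

**2.2. The hypersphere.** In higher dimensions there is no arc to measure. We will see that the metric property survives nonetheless.

**DEFINITION 2.1.** For $a\ne b$ in $\mathcal S$, let
$$r_P(a,b)=\|R_P^{-b}(a)\|=1-D_P^{-b}(a),$$
and let $r_P(a,a)=1$. Put $\rho_P(a,b)=\arccos r_P(a,b)\in[0,\pi/2]$.

**THEOREM 2.1.** *Let $P$ be any probability measure on $\mathcal S$, with $d\ge2$.*

*(i) For $a\ne b$ and $e=s(a-b)$,*
$$R_P^{-a}(b)=(I_d-2ee^\top)R_P^{-b}(a).$$
*In particular, $\rho_P$ is symmetric.*

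*(ii) For any Möbius transformation $\Phi$, $\rho_{\Phi\#P}(\Phi(a),\Phi(b))=\rho_P(a,b)$.*

*(iii) $\rho_P$ satisfies the triangle inequality. It is a metric if $P$ is nondegenerate.*

*(iv) $r_P^2$ is a positive semidefinite kernel on $\mathcal S$.*

Thus $D_P^m(\mu)=1-\cos\rho_P(\mu,-m)$ for $\mu\neq-m$, and depth regions are complements of metric balls centered at the pole. The same holds for ordinary spatial depth in $\mathbb R^n$, with the pole at infinity. Since $\sqrt{1-\cos t}$ is increasing and concave on $[0,\pi/2]$, the square root of the depth also satisfies the triangle inequality.

## 3. Changing the reference point

In practice the Fréchet median must be estimated, and it may fail to be unique. Theorem 2.1(iii) immediately controls the effect on depth, without any regularity assumption. For all $m_1,m_2$ and all $\mu\notin\{-m_1,-m_2\}$,
$$\big|\arccos(1-D_P^{m_1}(\mu))-\arccos(1-D_P^{m_2}(\mu))\big|\le\rho_P(-m_1,-m_2).$$
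If $P$ is nonatomic, then $\rho_P$ is continuous, and letting $\mu\to-m_1$ shows that the bound is sharp.

The deepest point depends on the pole in the following way.

**THEOREM 3.1.** *Let $P$ be nonatomic and nondegenerate. For each pole $b$, there is exactly one point $\sigma_P(b)$ with $\rho_P(\sigma_P(b),b)=\pi/2$, namely the spatial median computed with this pole. The map $\sigma_P$ is continuous, has no fixed point, and satisfies*
$$\sigma_P\circ\sigma_P=\mathrm{id}.$$
*Moreover, $\sigma_P(-m)=m$ if and only if $m$ is a critical point of $\mu\mapsto\mathrm E[\arccos\langle\mu,X\rangle]$.*

Each such distribution therefore has its own antipodal map. Konen and Paindaveine (2023) proved that their innermost quantile is the Fréchet median (their Theorem 3.2). In the present setting, this says that the two antipodal maps agree at that point.

## 4. Rigidity

**4.1. Measures with a density.** By Theorem 2.1(ii), the abstract metric space can determine $P$ at best up to a Möbius transformation. Our main result states that, in contrast with the circle, a small piece of it can already do so.

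**THEOREM 4.1.** *Let $d\ge3$, and let $P$ and $Q$ be nondegenerate probability measures on $\mathcal S$, with locally bounded densities on open sets $U$ and $V$, respectively. Assume that $U$ is connected and meets the interior of the support of $P$. Let $\phi:U\to V$ be any map such that*
$$\rho_Q(\phi(a),\phi(b))=\rho_P(a,b)\qquad\text{for all }a,b\in U.\tag{4.1}$$
*Then $\phi$ is the restriction of a Möbius transformation $\Phi$, and $Q=\Phi\#P$ on the whole sphere.*

The densities need not be continuous. Outside $U$ and $V$, the measures may have atoms or singular parts, and these are recovered too. Taking $\phi=\mathrm{id}$ shows that $P$ is determined, within this class, by the depths of the points of a small cap of its support with respect to poles in the same cap.

A single pole cannot give such a result, for two reasons. First, let $P$ and $Q$ be nonatomic and nondegenerate. Their rank functions are homeomorphisms onto the open unit ball (Koltchinskii (1997)), so that $(R_Q^m)^{-1}\circ R_P^m$ always turns one depth function into the other.

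Second, the rank function on a cap does not determine $P$. This can be seen from the inversion formula in Konen (2025). Work in a chart with the pole at infinity, and let $P$ be the image of the uniform distribution, with density proportional to $(1+\|x\|^2)^{-n}$. For a smooth compactly supported $\chi$, the function $\nu=(-\Delta)^{(n+1)/2}\chi$ has integral zero and is $O(\|x\|^{-2n-1})$, and $s*\nu$ is a multiple of $\nabla\chi$. For small $\varepsilon$, $P+\varepsilon\nu$ is then a probability measure with the same ranks as $P$ outside the support of $\chi$.

**4.2. Empirical measures.** The sample counterpart of Theorem 4.1 is global, and it needs no assumption on $Q$.

**THEOREM 4.2.** *Let $P$ be nondegenerate with finite support, and let $Q$ be any probability measure on $\mathcal S$. If a bijection $\phi$ of $\mathcal S$ satisfies (4.1) with $U=\mathcal S$, then $\phi$ is a Möbius transformation and $Q=\phi\#P$.*

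## 5. Two applications

**5.1. Pairwise depths.** Let $X_1,X_2,\ldots$ be independent with distribution $P$, and consider the array $\mathbf D_P=(D_P^{-X_j}(X_i))_{i\ne j}$. On the circle, its law is the same for all nonatomic $P$. In higher dimensions, it is distribution-free exactly along Möbius orbits.

**COROLLARY 5.1.** *Let $d\ge3$, let $P$ and $Q$ have bounded densities, and let the support of $P$ have nonempty interior. Then $\mathbf D_P$ and $\mathbf D_Q$ have the same law if and only if $Q=\Phi\#P$ for some Möbius transformation $\Phi$.*

**5.2. Symmetry.** The spherical Cauchy distributions are the Möbius images of the uniform distribution. In the following sense, they are the distributions for which all poles are equivalent.

**COROLLARY 5.2.** *Let $d\ge3$, and let $P$ have a bounded density and a support with nonempty interior. The isometries of $(\mathcal S,\rho_P)$ are exactly the Möbius transformations preserving $P$. They act transitively if and only if $P$ is spherical Cauchy.*

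## 6. Final comments

Theorem 2.1 holds for all probability measures, whereas rigidity has been proved only in the settings of Theorems 4.1 and 4.2. We do not know whether every bijective isometry between the depth metrics of two nondegenerate measures is a Möbius transformation. Singular continuous measures, in particular, are not covered. Nor do we know whether Theorem 4.1 holds for a set $U$ disjoint from the support. Finally, our arguments give no stability estimate, which would be needed for inference based on Corollary 5.1.

## APPENDIX: PROOFS

### A.1. Proofs for Sections 2 and 3

Take real symmetric $N\times N$ matrices $\gamma_1,\dots,\gamma_d$ with $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}I_N$. For example, let $\gamma_j$ be the Kronecker product of $j-1$ copies of $\mathrm{diag}(1,-1)$, one copy of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $d-j$ copies of $I_2$. Put $\gamma(v)=\sum_jv_j\gamma_j$. Then $\gamma(v)$ is $\|v\|$ times an orthogonal matrix, and
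$$\gamma(v)\gamma(u)\gamma(v)=\gamma\big(2\langle u,v\rangle v-\|v\|^2u\big).\tag{A.1}$$

For distinct points $a,b,x$, apply (A.1) with $u=a-x$ and $v=b-x$:
$$\begin{aligned}\gamma(a-b)\gamma(a-x)\gamma(b-x)&=\gamma\big(\|a-b\|^2(b-x)+\|b-x\|^2(a-b)\big)\\&=\|a-b\|^2\|b-x\|^2\,\gamma\big(\iota_b(a)-\iota_b(x)\big).\end{aligned}$$
Write $\psi_a(x)=s(a-x)$ and normalize. With $e=s(a-b)$, this gives
$$\gamma(\psi_a(x))\gamma(\psi_b(x))=\gamma(e)\,\gamma\big(s(\iota_b(a)-\iota_b(x))\big)\,\mathbb I[x\ne b].\tag{A.2}$$
Both sides are understood to be zero if $x\in\{a,b\}$.

**PROOF OF THEOREM 2.1.** (i) On $\mathcal S$ we have $\pi_{-b}=b+2\iota_b$. Hence (A.2) yields
$$G(a,b):=\mathrm E[\gamma(\psi_a(X))\gamma(\psi_b(X))]=\gamma(e)\gamma(R_P^{-b}(a)).\tag{A.3}$$
Since $G(b,a)=G(a,b)^\top$, we get $\gamma(R_P^{-a}(b))=-\gamma(e)\gamma(R_P^{-b}(a))\gamma(e)$. Now apply (A.1).

(ii) Two charts sending $b$ to infinity differ by a similarity of $\mathbb R^n$, and similarities preserve the norm of a spatial rank. So $r_P(a,b)$ may be computed in any such chart, which proves the claim.

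(iii) Define $J_a:\mathbb R^N\to L^2(P;\mathbb R^N)\oplus\ell^2(\mathcal S;\mathbb R^N)$ by
$$J_aw=\big(\gamma(\psi_a)w,\ P[\{a\}]^{1/2}\,\mathbb I_{\{a\}}w\big).$$
Then $J_a^*J_a=I_N$, and $J_a^*J_b=G(a,b)$ for $a\neq b$. By (A.3), for all $a,b$,
$$J_a^*J_b=r_P(a,b)\,O_{ab}$$
with $O_{ab}$ orthogonal.

Fix $a,b,c$ and a unit vector $w$. The unit vectors $u_a=J_aO_{ab}w$ and $u_c=J_cO_{cb}w$ make angles $\rho_P(a,b)$ and $\rho_P(c,b)$ with $J_bw$. Moreover, $\langle u_a,u_c\rangle\le\|J_a^*J_c\|_{\rm op}=r_P(a,c)$. The triangle inequality for angles in a Hilbert space gives
$$\rho_P(a,c)\le\angle(u_a,u_c)\le\rho_P(a,b)+\rho_P(b,c).$$

If $r_P(a,b)=1$ with $a\ne b$, then $s(\iota_b(a)-\iota_b(X))$ is almost surely constant. So $\iota_b(X)$ lies on a line, and $P$ is concentrated on a circle.

(iv) The projections $\Pi_a=J_aJ_a^*$ satisfy $\mathrm{tr}(\Pi_a\Pi_b)=Nr_P^2(a,b)$, and the left side is a Hilbert–Schmidt inner product. ∎

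**PROOF OF THEOREM 3.1.** The projection of $P$ from $b$ is nonatomic and is not concentrated on a line. It therefore has a unique spatial median (Milasevic and Ducharme (1987)). This is the only zero of its rank function, the gradient of the convex objective function. Hence $\sigma_P$ is well defined and has no fixed point, and it is an involution because $r_P$ is symmetric.

By (A.3) and dominated convergence, $r_P$ is continuous. So $\sigma_P$ has a closed graph and is continuous. Finally, $R_P^m(m)=-\mathrm E[s(X-\langle m,X\rangle m)]$ is the Riemannian gradient at $m$ of $\mu\mapsto\mathrm E[\arccos\langle\mu,X\rangle]$. ∎

### A.2. Two lemmas

In this section $n\ge2$, and $P$ is nondegenerate with a locally bounded density $f$ on an open set $U$. We work in a chart with $P[\{\infty\}]=0$ and $U\subset\mathbb R^n$. Put $K=r_P^2$ and $u\wedge v=(u_iv_j-u_jv_i)_{i<j}$.

Identity (A.2) also holds in $\mathbb R^n$, so $G(a,b)$, computed in the chart, is again $r_P(a,b)$ times an orthogonal matrix. The matrices $I_N$ and $\gamma_i\gamma_j$, $i<j$, are orthonormal for the normalized trace inner product. Consequently, for $a,b\in U$,
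$$K=c^2+\|B\|^2,\qquad c(a,b)=\mathrm E\langle\psi_a(X),\psi_b(X)\rangle,\qquad B(a,b)=\mathrm E[\psi_a(X)\wedge\psi_b(X)].\tag{A.4}$$
We also write $Y_a=\iota_a(X)$ and $\theta(a)=\mathrm E[Y_a]$, which is finite on $U$.

**LEMMA A.1.** *(i) $K$ is $C^1$ on $U\times U$. For fixed $a$, the functions $c(a,\cdot)$, $B(a,\cdot)$ and $K(a,\cdot)$ are locally $C^{n-1,1/2}$ on $U$.*

*(ii) If $a\in U$, $a_j\in\mathcal S$ and $\rho_P(a_j,a)\to0$, then $a_j\to a$.*

*(iii) Every neighborhood of $a\in U$ contains points $b_1,\dots,b_n$ such that $x\mapsto(K(x,b_i))_{i\le n}$ has an invertible differential at $a$.*

PROOF. (i) The derivatives of $s$ of order $j$ are homogeneous of degree $-j$, hence locally integrable for $j\le n-1$. A kernel that is smooth off the origin and homogeneous of degree $1-n$, convolved with a bounded compactly supported function, gives a Hölder function of every exponent below one. Mass away from the evaluation point contributes smooth terms. This proves the second claim. The first derivatives are jointly continuous because $\|a-X\|^{-1}$ is uniformly integrable for $a$ in compact subsets of $U$.

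(ii) Use a chart sending $a$ to infinity. Suppose that, along a subsequence, $a_j\to z\in\mathbb R^n$ and $s(a_j-z)\to v$. Then
$$r_P(a_j,a)\to\big\|\mathrm E\big[s(z-X)+v\,\mathbb I[X=z]\big]\big\|.$$
This limit equals one only if $X$ lies almost surely on a line, which is excluded.

(iii) It suffices to show that, for each unit vector $v$, the derivative $\partial_vK(a,a+tv)$ in the first variable is nonzero for small $t>0$. Put $\xi=X-a$ and
$$\psi=s(-\xi),\qquad\psi_t=s(tv-\xi),\qquad\dot\psi=\frac{v-\langle v,\psi\rangle\psi}{\|\xi\|}.$$
Then $\psi\wedge\dot\psi=v\wedge Y_a$ and $\|\dot\psi\|=\|v\wedge Y_a\|$. Furthermore,
$$0\le t^{-1}\langle\dot\psi,\psi_t\rangle=\frac{\langle\dot\psi,v\rangle}{\|tv-\xi\|}\longrightarrow\|\dot\psi\|^2\qquad(t\downarrow0).$$
At the point $(a,a+tv)$, we have $c\to1$, $B/t\to v\wedge\theta(a)$ and $\partial_vB\to-v\wedge\theta(a)$. Fatou's lemma and (A.4) give
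$$\liminf_{t\downarrow0}\frac{\partial_vK(a,a+tv)}{2t}\ge\mathrm E\|v\wedge Y_a\|^2-\|v\wedge\theta(a)\|^2.$$
The right side may be infinite. It is positive, since $Y_a$ is not concentrated on a line. ∎

The next lemma locates the density in the first nonpolynomial term of $K$ near the diagonal. Let
$$\omega(t)=t^n\ \ (n\text{ odd}),\qquad\omega(t)=t^n\log(1/t)\ \ (n\text{ even}).$$
We will use the following fact.

**(E)** *If $\eta$ is an even function on the unit sphere and $\eta(s(h))\,\omega(\|h\|)$ equals a polynomial plus $o(\omega(\|h\|))$ as $h\to0$, then $\eta=0$.*

Indeed, the terms of degree below $n$ in the polynomial must vanish. For even $n$, the other terms are $o(\omega)$. For odd $n$, $\eta$ equals the term of degree $n$, which is odd.

**LEMMA A.2.** *There is a constant $\kappa_n\ne0$ such that, for almost every $a\in U$,*
$$K(a,a+h)=p_a(h)+\ell_a(\|h\|)+o(\|h\|^n),\qquad\ell_a(t)=(\kappa_nf(a)+o(1))\,\omega(t),\tag{A.5}$$
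*where $p_a$ is a polynomial with $p_a(h)=1+O(\|h\|^2)$. In addition:*

*(i) If $n\ge3$, the quadratic part of $p_a$ is $-h^\top\Gamma(a)h$. Here $\Gamma=(\mathrm{tr}\,\Sigma)I_n-\Sigma$, and $\Sigma(a)$ is the covariance matrix of $Y_a$.*

*(ii) If $n=2$, identify $\mathbb R^2$ with $\mathbb C$, and let $C(a)=\mathrm E[(X-a)^{-1}]$ and $q=\partial C-C^2$. Then one may take*
$$p_a(h)=1+\tfrac12|C(a)|^2|h|^2+\tfrac12\mathrm{Re}(q(a)h^2),$$
*and $\ell_a$ is locally Lipschitz for small $t>0$, with derivative $O(t\log(1/t))$.*

The form in (i) is the one that governs extreme spatial quantiles in Girard and Stupfler (2017).

PROOF. Write $c(a,a+h)=\mathrm E[k(\xi,h)]$, with $\xi=X-a$ and $k(\xi,h)=\langle s(\xi),s(\xi-h)\rangle$. Let $k_j(\xi,h)$ be the Taylor term of degree $j$ in $h$. It is homogeneous of degree $-j$ in $\xi$, and
$$k_0=1,\qquad k_1=0,\qquad k_2=-\tfrac12\|h\wedge\xi\|^2/\|\xi\|^4.$$
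By rotation invariance, $k_n=\beta\|h\|^n\|\xi\|^{-n}+k_n^0$, where $k_n^0(\cdot,h)$ has mean zero on spheres and $\beta=0$ for odd $n$.

The remainder
$$k_*=k-\sum_{j<n}k_j-k_n\,\mathbb I[\|\xi\|>\|h\|]$$
is rotation invariant and homogeneous of degree zero in $(\xi,h)$. It is bounded by a constant times $\min(\tau^{1-n},\tau^{-1-n})$, where $\tau=\|\xi\|/\|h\|$. This is a decreasing integrable majorant. Hence, at Lebesgue points of $f$,
$$\mathrm E[k_*]=\beta_*f(a)\|h\|^n+o(\|h\|^n)$$
for a constant $\beta_*$. Also, the principal value of $\mathrm E[k_n^0]$ exists for almost every $a$, by the Calderón–Zygmund theorem. For both facts, see Stein (1970), Chapters II and III. We obtain
$$c(a,a+h)=1+\sum_{2\le j<n}\mathrm E[k_j]+\mathrm{p.v.}\,\mathrm E[k_n^0]+\tfrac12\ell_a(\|h\|)+o(\|h\|^n),\tag{A.6}$$
where
$$\ell_a(t)=2t^n\big\{\beta\,\mathrm E\big[\|\xi\|^{-n}\mathbb I[\|\xi\|>t]\big]+\beta_*f(a)\big\}.$$
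At Lebesgue points, $\ell_a$ has the form given in (A.5). The constant is $\kappa_n=2\beta_*$ for odd $n$, and it is $2\beta$ times the area of the unit sphere of $\mathbb R^n$ for even $n$.

By Lemma A.1(i), $B(a,a+h)$ is a polynomial without constant term plus $O(\|h\|^{n-1/2})$. Its linear part is $h\wedge\theta(a)$. So $\|B\|^2$ is a polynomial plus $o(\|h\|^n)$. Squaring (A.6) and using (A.4) proves (A.5), apart from the claim $\kappa_n\ne0$.

To prove that claim, take a smooth compactly supported density $f$ that is constant and positive near $a=0$. Then (A.6) holds at $0$. Integration by parts gives
$$c(0,h)=-\int\|h-\xi\|\,\mathrm{div}(fs)(\xi)\,d\xi.$$
The function $\mathrm{div}(fs)$ has compact support, is smooth off the origin, and equals $(n-1)f(0)/\|\xi\|$ near it.

Away from zero, the Fourier transforms of $\|\cdot\|$, $\|\cdot\|^{-1}$ and $\omega(\|\cdot\|)$ are nonzero multiples of $\|\zeta\|^{-n-1}$, $\|\zeta\|^{1-n}$ and $\|\zeta\|^{-2n}$, respectively. So, for some $\kappa\neq0$, the transform of $c(0,\cdot)-\kappa\,\omega(\|\cdot\|)$ decreases rapidly at infinity, and this function is smooth. Comparing with (A.6) and using (E) yields $\kappa_nf(0)=2\kappa\ne0$.

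For $n\ge3$, the quadratic part of $p_a$ is $-\mathrm E\|h\wedge Y_a\|^2+\|h\wedge\theta(a)\|^2$, which gives (i). For $n=2$, we have
$$k_2^0=\tfrac14\mathrm{Re}(h^2/\xi^2),\qquad\|h\wedge\theta\|^2=(\mathrm{Im}(hC))^2,\qquad\mathrm{p.v.}\,\mathrm E[\xi^{-2}]=\partial C\ \text{ a.e.}$$
These give the formula in (ii). The bound on the derivative of $\ell_a$ follows from its definition, because $f$ is locally bounded. ∎

### A.3. Proof of Theorem 4.1

We add subscripts to indicate the measure, and we let $g$ denote the density of $Q$. All computations are made locally, in charts as in Section A.2.

*Step 1: $\phi$ is a diffeomorphism.* We use distances as coordinates, as in Myers and Steenrod (1939). The map $\phi$ is injective because $\rho_P$ is a metric, and it is continuous by Lemma A.1(i)–(ii). By invariance of domain, it is a homeomorphism onto an open set.

Fix $a\in U$. Choose $b_1,\dots,b_n\in\phi(U)$ as in Lemma A.1(iii) for $Q$ at $\phi(a)$, and put $F=(K_Q(\cdot,b_i))_i$. Then $F\circ\phi=(K_P(\cdot,\phi^{-1}(b_i)))_i$. By Lemma A.1(i) and the inverse function theorem, $\phi$ is $C^{n-1,1/2}$ near $a$. The same argument applies to $\phi^{-1}$.

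*Step 2: $\phi$ preserves mass and is conformal on the support.* For almost every $a$, (A.5) holds both for $P$ at $a$ and for $Q$ at $\phi(a)$. The increment $H(h)=\phi(a+h)-\phi(a)$ is a polynomial plus $O(\|h\|^{n-1/2})$. The polynomial in the expansion for $Q$ has no linear term, so its value at $H(h)$ is a polynomial in $h$ plus $o(\|h\|^n)$.

Equate the two expansions by (4.1), and apply (E). Since $\kappa_n\neq0$,
$$f(a)=g(\phi(a))\,\|d\phi(a)v\|^n\qquad\text{for every unit vector }v.\tag{A.7}$$
Let $W\subset U$ be a small ball contained in the support of $P$. By (A.7), $d\phi$ is conformal at almost every point where $f>0$. These points are dense in $W$, so $d\phi$ is conformal throughout $W$. Then (A.7) reads
$$f=(g\circ\phi)\,|\det d\phi|\qquad\text{a.e. on }W.\tag{A.8}$$

*Step 3: $\phi$ is a Möbius transformation on $W$.* For $n\ge3$, this is Liouville's theorem, which holds for $C^1$ maps (Hartman (1958)).

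Let $n=2$. After reflecting the chart for $Q$ if necessary, $\phi$ is holomorphic on $W$. By Lemma A.2(ii),
$$K_P(a,a+h)-K_P(a,a+ih)=\mathrm{Re}(q_P(a)h^2)+o(|h|^2).$$
The moduli of $H(h)$ and $H(ih)$ differ by $O(|h|^2)$. So the radial terms also cancel, up to $o(|h|^2)$, in the corresponding difference for $Q$. Hence
$$q_P=(\phi')^2\,q_Q\circ\phi\qquad\text{a.e. on }W.\tag{A.9}$$

Put
$$\tilde C=\phi'\,C_Q\circ\phi+\frac{\phi''}{2\phi'},\qquad\delta=\tilde C-C_P.$$
The Cauchy transforms are locally in $W^{1,2}$, with $\bar\partial C_P=-\pi f$ and $\bar\partial C_Q=-\pi g$. By (A.8), $\bar\partial\delta=0$, so $\delta$ is holomorphic. A direct computation gives
$$\partial\tilde C-\tilde C^2=(\phi')^2\,q_Q\circ\phi+\tfrac12\mathrm{Sch}\,\phi,$$
where $\mathrm{Sch}\,\phi=(\phi''/\phi')'-\frac12(\phi''/\phi')^2$ is the Schwarzian derivative. With (A.9), this becomes
$$\delta'-\delta^2-2\delta C_P=\tfrac12\mathrm{Sch}\,\phi.\tag{A.10}$$
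Applying $\bar\partial$ gives $\delta f=0$ almost everywhere. Since $f>0$ on a set of positive measure, $\delta\equiv0$. Then $\mathrm{Sch}\,\phi=0$ by (A.10), so $\phi$ is a Möbius transformation on $W$.

In both cases, let $\Phi$ be the Möbius transformation that agrees with $\phi$ on $W$. Replace $Q$, $V$ and $\phi$ by $\Phi^{-1}\#Q$, $\Phi^{-1}(V)$ and $\Phi^{-1}\circ\phi$. Shrink $W$, and use a single chart in which $\infty$ is an atom of neither measure and $W$ is a ball centered at $0$. We now have
$$\phi=\mathrm{id}\ \text{ and }\ P=Q\ \text{ on }W,\qquad K_P=K_Q\ \text{ on }W\times W.$$
It remains to prove that $P=Q$ on $\mathcal S$ and that $\phi=\mathrm{id}$ on $U$.

*Step 4: $\theta_P=\theta_Q$ on $W$.* For $n=2$, $\theta$ is the complex conjugate of $C$. The claim is then the identity $\delta\equiv0$ of Step 3, applied with $\phi=\mathrm{id}$.

Let $n\ge3$. Lemma A.2(i) gives $\Gamma_P=\Gamma_Q$ almost everywhere on $W$, hence everywhere by continuity. As $\mathrm{tr}\,\Gamma=(n-1)\,\mathrm{tr}\,\Sigma$, we also have $\Sigma_P=\Sigma_Q$.

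For either measure, put $M(a)=\mathrm E[Y_aY_a^\top]$. The field $\theta$ is $C^1$, with symmetric differential
$$d\theta=2M-(\mathrm{tr}\,M)I_n.$$
By symmetry, $\mathrm{div}(d\theta)=\nabla\,\mathrm{div}\,\theta$ in the sense of distributions. This reads
$$2\,\mathrm{div}\,M+(n-3)\nabla\,\mathrm{tr}\,M=0.$$
The formula for $d\theta$ also gives
$$2\,\mathrm{div}(\theta\theta^\top)+(n-3)\nabla\|\theta\|^2=-4(n-2)\{(\mathrm{tr}\,M)I_n-M\}\theta=-4(n-2)\Gamma\theta.$$
Subtracting the second identity from the first,
$$2\,\mathrm{div}\,\Sigma+(n-3)\nabla\,\mathrm{tr}\,\Sigma=4(n-2)\,\Gamma\theta.\tag{A.11}$$
The quantity $h^\top\Gamma h$ is the total variance of $h\wedge Y_a$, so $\Gamma$ is positive definite. Therefore (A.11) yields $\theta_P=\theta_Q$.

The following interpretation is not needed for the proof. The tensor $4(n-2)\Gamma$ is the Ricci tensor of the conformal metric $\exp(-4\,\mathrm E\log\|X-a\|)\,\|da\|^2$, and (A.11) is its contracted Bianchi identity. Curvatures of metrics of this form are studied in Li, Wei and Xu (2025). Conformal metrics sharing a Ricci tensor are studied in Kühnel and Rademacher (1995).

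*Step 5: $P=Q$.* Let $\nu=P-Q$, and fix $a\in W$. The signed measure $\nu_a=\iota_a\#\nu$ has compact support and total mass zero. By Step 4, its first moment is zero too. Put
$$u(z)=\int\|z-y\|\,d\nu_a(y).$$
For large $\|z\|$, $u$ has a convergent, termwise differentiable expansion $\sum_{j\ge2}u_j$, where $u_j$ is homogeneous of degree $1-j$.

Let $R_1$ and $R_2$ be the Euclidean rank functions of $\iota_a\#P$ and $\iota_a\#Q$. For large $\|z\|$, we have $\nabla u=R_1-R_2$. We also have $\|R_1\|=\|R_2\|$ there, because $K_P=K_Q$ on $W\times W$. Moreover, $R_1+R_2=2s(z)+o(1)$. If $u_j$ were the first nonzero term, Euler's identity would give
$$0=\langle\nabla u,R_1+R_2\rangle=2(1-j)\,\frac{u_j(z)}{\|z\|}+o(\|z\|^{-j}),$$
which is impossible. So $u(z)=0$ for large $\|z\|$.

Now $\|\iota_a(b)-\iota_a(x)\|=\|x-b\|/(\|b-a\|\,\|x-a\|)$. Thus
$$\int\frac{\|x-b\|}{\|x-a\|}\,d\nu(x)=0$$
for $b$ close to $a$. By analyticity in $b$, this holds for all $a,b\in W$. Substituting $y=\iota_0(x)$, we get
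$$\int\left(\frac{1-2\langle b,y\rangle+\langle b,b\rangle\|y\|^2}{1-2\langle a,y\rangle+\langle a,a\rangle\|y\|^2}\right)^{1/2}d\nu_0(y)=0.$$
Since $\nu_0$ has compact support, this identity extends to small complex vectors $a$ and $b$, with $\langle\cdot,\cdot\rangle$ extended bilinearly.

We finish with the isotropic vectors of Calderón (1980). Given $\zeta\in\mathbb R^n$, choose a real vector $\zeta^\perp$ orthogonal to $\zeta$ and of the same length. Set $\zeta_\pm=(i\zeta\pm\zeta^\perp)/2$, so that $\langle\zeta_\pm,\zeta_\pm\rangle=0$. Take $a=t_1\zeta_+$ and $b=t_2\zeta_-$. No Taylor coefficient of $(1-2t)^{\pm1/2}$ vanishes, so
$$\int\langle\zeta_+,y\rangle^j\langle\zeta_-,y\rangle^l\,d\nu_0(y)=0\qquad\text{for all }j,l\ge0.$$
As $\zeta_++\zeta_-=i\zeta$, summation gives $\int e^{i\langle\zeta,y\rangle}d\nu_0(y)=0$. Hence $\nu=0$.

*Step 6: $\phi=\mathrm{id}$ on $U$.* We use the averaging argument of Bochner (1945). Let $U_0\supset W$ be the interior of the fixed point set of $\phi$, and let $a\in U$ belong to its closure. Then $\phi(a)=a$ and $d\phi(a)=I_n$.

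By Lemma A.1(i)–(ii), a small closed $\rho_P$-ball $\mathcal N$ centered at $a$ is a compact neighborhood of $a$ in $U$. Since $Q=P$, the map $\phi$ is an isometry of $\mathcal N$ into itself. It is onto by compactness.

Take $F=(K_P(\cdot,b_i))_i$ as in Lemma A.1(iii), with $b_i\in\mathcal N$. The maps
$$F\circ\phi^j=\big(K_P(\cdot,\phi^{-j}(b_i))\big)_i,\qquad j\ge0,$$
have equicontinuous differentials, all equal to $dF(a)$ at $a$. So there are a ball around $a$ and a constant $\varepsilon>0$ such that all the averages $F_J=J^{-1}\sum_{j<J}F\circ\phi^j$ satisfy $\|F_J(x)-F_J(y)\|\ge\varepsilon\|x-y\|$ on this ball.

On the other hand, $F_J\circ\phi-F_J=(F\circ\phi^J-F)/J\to0$. Hence $\phi(x)=x$ near $a$, that is, $a\in U_0$. Since $U$ is connected, $U_0=U$. ∎

### A.4. Proof of Theorem 4.2

For any probability measure $Q$, we have $\sup_{a\ne b}r_Q(a,b)=1-Q[\{b\}]$. The upper bound follows from (1.1), and it is approached as $a\to b$. So $\phi$ preserves the masses of points, and $Q=\phi\#P$.

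Let $x_0,\dots,x_k$ be the atoms of $P$, with masses $p_0,\dots,p_k$, and put $y_i=\phi(x_i)$. Choose charts for $P$ and $Q$ in which $x_0=\infty$ and $y_0=\infty$. By nondegeneracy, $x_1,\dots,x_k$ are not collinear. Put
$$R_1(z)=\sum_{i\ge1}p_i\,s(z-x_i),\qquad R_2(z)=\sum_{i\ge1}p_i\,s(z-y_i).$$
Then $\|R_1\|=\|R_2\circ\phi\|$ on $\mathbb R^n$.

If $a\to\infty$ with $s(a)\to v$, then for fixed $b\in\mathbb R^n$,
$$r_P(a,b)=\Big\|p_0\,s(\iota_b(a))+\sum_{i\ge1,\ x_i\ne b}p_i\,s(\iota_b(a)-\iota_b(x_i))\Big\|\longrightarrow\|R_1(b)+p_0v\|.$$
The same limit formula holds for $Q$.

Fix a unit vector $w$, and put $a_t=\phi^{-1}(tw)$. As $t\to\infty$, $\|R_1(a_t)\|=\|R_2(tw)\|\to1-p_0$. Since the $x_i$ are not collinear, this forces $a_t\to\infty$, by the argument for Lemma A.1(ii). Along a subsequence, $s(a_t)$ converges to some $v$. Therefore $\|R_1(b)+p_0v\|=\|R_2(\phi(b))+p_0w\|$, that is,
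$$\langle R_2(\phi(b)),w\rangle=\langle R_1(b),v\rangle\qquad\text{for all }b\in\mathbb R^n.$$
Letting $w$ run through a basis, we obtain $R_2\circ\phi=LR_1$ for a matrix $L$. We have $\|LR_1\|=\|R_1\|$, and $R_1(tv)\to(1-p_0)v$ for every unit vector $v$. So $L$ is orthogonal. After applying $L^{-1}$ to the chart for $Q$, we may assume that
$$R_2\circ\phi=R_1.\tag{A.12}$$

Evaluate (A.12) at $x_i$, take the inner product with $p_ix_i$, sum over $i\ge1$, and symmetrize:
$$\sum_{i,j\ge1}p_ip_j\langle s(y_i-y_j),x_i-x_j\rangle=\sum_{i,j\ge1}p_ip_j\|x_i-x_j\|.$$
By the Cauchy–Schwarz inequality, $s(y_i-y_j)=s(x_i-x_j)$ for all $i,j\geq1$.

A noncollinear triple of the $x_i$ and its image thus form triangles with parallel, equally oriented sides. After a translation and a positive dilation of the chart for $Q$, which preserve (A.12), we may assume that $y_i=x_i$ on this triple. Any other $x_j$ is the intersection of two distinct lines through points of the triple, and $y_j$ lies on both. Hence $y_j=x_j$ for all $j$, and $R_2=R_1$.

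Finally, $R_1$ is injective. For $z\ne\tilde z$, each term $\langle s(z-x_i)-s(\tilde z-x_i),z-\tilde z\rangle$ is nonnegative, and it is positive if $x_i$ is off the line through $z$ and $\tilde z$. So (A.12) shows that $\phi$ is the identity in these charts. ∎

### A.5. Proofs for Section 5

**PROOF OF COROLLARY 5.1.** Sufficiency follows from Theorem 2.1(ii). For necessity, Lemma A.1 shows that $\rho_P$ and $\rho_Q$ induce the usual topology, so both supports are compact metric spaces.

We apply the reconstruction theorem of Gromov (1999, Chapter $3\frac12$). It states that two compact metric spaces with fully supported probability measures are related by a measure-preserving isometry whenever the distance arrays of infinite random samples have the same law. Restrict this isometry to an open cap contained in the support of $P$, and apply Theorem 4.1 with $V=\mathcal S$. ∎

**PROOF OF COROLLARY 5.2.** The first claim follows from Theorem 2.1(ii) and from Theorem 4.1 with $U=V=\mathcal S$.

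The isometry group of a compact metric space is compact, and a compact group of Möbius transformations is conjugate to a subgroup of $O(d)$. If this subgroup is transitive, its only invariant probability measure is the uniform one. So $P$ is a Möbius image of the uniform distribution. Conversely, such an image is preserved by a conjugate of $O(d)$, which is transitive. ∎
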